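# A Short Convergence Proof for Retraction-Free Optimization over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraction-free methods handle orthogonality constraints with matrix products alone. Zhang, Hu, Lai, Lin, and Wen proved deterministic and stochastic complexity bounds for one such method, in which the penalty step size is fixed at $1/3$. Their proof follows the projections of the iterates onto the manifold, and relies on a restricted secant inequality, proximal smoothness, and Riemannian smoothness estimates. We give a proof that needs none of these. One matrix identity and the Euclidean descent inequality yield two one-step estimates, and a weighted sum of the two telescopes. The same argument improves the stochastic bound on the squared constraint violation from $\mathcal O(\log K/K)$ at the best iterate to $\mathcal O(1/K^2)$ at the last iterate, almost surely. Like the original proof, ours uses a bound on the gradient estimates near the manifold, which is automatic for full and mini-batch gradients. An example shows that this bound cannot simply be omitted.

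## I. Introduction

Orthogonality constraints arise in principal component analysis, in neural network training, and in the low-rank adaptation of language models. The underlying problem is

$$
\min_{X\in\mathbb R^{d\times r}}\ f(X)=\frac1N\sum_{i=1}^N f_i(X)\quad\text{s.t.}\quad X\in{\rm St}(d,r):=\{X: X^\top X=I\}, \tag{1}
$$

with $r\le d$. Riemannian algorithms restore feasibility after every step by a retraction [2]. Retraction-free algorithms instead add a penalty step that pulls the iterates toward the manifold [3]–[5].

Zhang, Hu, Lai, Lin, and Wen [1, Theorem 1] showed that the penalty step size needs no tuning: the value $1/3$ works from any initial point within distance $1/8$ of the manifold. They obtain the rate $\mathcal O(1/K)$ with exact gradients and $\mathcal O(\log K/\sqrt K)$ with stochastic gradients. This paper makes two contributions.

- We give a short proof of their theorem, with the same iteration, initial region, and smoothness assumption. The proof works with $f(X_k)$ and the unsquared residual $\|X_k^\top X_k-I\|$, and never projects an iterate onto the manifold. It also gives a stronger feasibility rate.
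- We clarify the hypothesis on the noise. The statement in [1] lists only bounded variance, whereas its proof also uses bounded gradient estimates. We state this second requirement explicitly and show that the stochastic claims are false without it. Under bounded variance alone, our main estimate still holds until the iterates first leave the initial region.

### A. Related Work

*Analyses of the same iteration.* The proof in [1] passes through five lemmas. It also imports the Lipschitz continuity of the projection onto ${\rm St}(d,r)$, a Riemannian quadratic upper bound, and a summation bound for perturbed contractions. Li and Hu [6] study a decentralized method that reduces to the same iteration on a single node. They use a restricted secant inequality and an expansion of the polar projection, for $C^2$ objectives and a sufficiently small neighborhood. With exact gradients, the update has the form of the PLAM method of Gao, Liu, and Yuan [3], which is analyzed there through an augmented Lagrangian with problem-dependent parameters. Computations like our identity (6) go back at least to that work.

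*Exact penalty functions.* Our potential, $f$ plus a multiple of the unsquared residual, is the classical exact penalty function [7, Ch. 17]. Schechtman, Tiapkin, Muehlebach, and Moulines [8] telescoped it to analyze landing methods, and we follow their strategy. Their method has one step size, and its loss step is exactly tangent to the level sets of the constraint. O'Neill [9] showed for stochastic SQP that separate tangential and normal step sizes give better feasibility.

The closest recent work is by Cui, Hu, Gao, and Gu [10]. For a subgradient method with an exactly tangent direction and a constant normal step, they show that the unsquared residual contracts up to a second-order term. They deduce a best-iterate residual of order $1/K$. They also use the exact penalty function for proximal methods with line search, including one whose direction is only approximately tangent. Related residual estimates appear in [11, App. E] and [12, Lemma 3.3].

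The results in [8]–[12] concern other iterations, and we invoke none of them. Our contribution is to show that this approach proves the theorem of [1] directly, although its loss step is not tangent. The identity (6) controls the resulting error in both the feasibility and the descent estimate.

### B. Notation

The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. We set ${\rm sym}(A)=(A+A^\top)/2$, and freely use $\|{\rm sym}(A)\|\le\|A\|$ and $\|AB\|\le\|A\|_2\|B\|\le\|A\|\|B\|$. The compact tube around the manifold is
$$\bar U:=\{X\in\mathbb R^{d\times r}:{\rm dist}(X,{\rm St}(d,r))\le\tfrac18\},$$
and $f_{\min}:=\min_{\bar U}f$. We write $\mathbb E_k$ for expectation conditioned on the history before the $k$th gradient estimate is drawn.

## II. The Retraction-Free Iteration

This section describes the tube in terms of the constraint residual, and then states the iteration and the identity used to analyze it.

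### A. The Tube around the Manifold

Let $s_1,\dots,s_r$ be the singular values of $X$. The maximum of $\langle X,Y\rangle$ over $Y\in{\rm St}(d,r)$ is $\sum_i s_i$, so
$$
{\rm dist}(X,{\rm St}(d,r))^2=\sum_i(s_i-1)^2,\qquad\text{while}\qquad \|X^\top X-I\|^2=\sum_i(s_i+1)^2(s_i-1)^2 .
$$
If $X\in\bar U$, then every $s_i\le\frac98$. If $\|X^\top X-I\|\le\frac{15}{64}$, then every $s_i\ge\frac78$. Comparing the two sums gives

$$
X\in\bar U\ \Longrightarrow\ \|X\|_2\le\tfrac98\ \text{ and }\ \|X^\top X-I\|\le\tfrac{17}{64}, \tag{2}
$$

$$
\|X^\top X-I\|\le\tfrac{15}{64}\ \Longrightarrow\ X\in\bar U. \tag{3}
$$

### B. The Update and a Basic Identity

For any $X$, define the linear map $\mathcal P_X(g):=g-X\,{\rm sym}(X^\top g)$, and put $\hat\nabla f(X):=\mathcal P_X(\nabla f(X))$. On the manifold, $\hat\nabla f$ is the Riemannian gradient. Given an estimate $g_k$ of $\nabla f(X_k)$, write
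$$R_k:=X_k^\top X_k-I,\qquad D_k:=\mathcal P_{X_k}(g_k).$$
The method of [1], with penalty step size $1/3$, is

$$
X_{k+1}=X_k+\Delta_k,\qquad \Delta_k:=-\alpha_kD_k-\tfrac13X_kR_k . \tag{4}
$$

Since $1+(\frac98)^2<3$ and $2(\frac38)^2<\frac13$, it follows from (2) that, for $X_k\in\bar U$ and any $g$,

$$
\|\mathcal P_{X_k}(g)\|\le3\|g\|,\qquad \|\Delta_k\|^2\le2\alpha_k^2\|D_k\|^2+\tfrac13\|R_k\|^2. \tag{5}
$$

Finally, for any $g$ and $S={\rm sym}(X_k^\top g)$,

$$
{\rm sym}\big(X_k^\top\mathcal P_{X_k}(g)\big)=S-{\rm sym}\big((I+R_k)S\big)=-{\rm sym}(R_kS). \tag{6}
$$

Thus $\mathcal P_{X_k}(g)$ fails to be tangent only by an amount proportional to the residual. We will apply (6) once with $g=g_k$ and once with $g=\nabla f(X_k)$.

## III. Convergence Analysis

We state the hypotheses, then the two one-step estimates and the theorem, and finally discuss unbounded noise.

### A. Smoothness and Stochasticity

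The first hypothesis is Assumption 1 of [1].

**Assumption 1.** There are constants $L_f>0$ and $\sigma\ge0$ with the following properties.

- Every $f_i$ is $C^1$, with an $L_f$-Lipschitz gradient on the convex hull of $\bar U$.
- For every $k$, we have $\mathbb E_k[g_k]=\nabla f(X_k)$ and $\mathbb E_k\|g_k-\nabla f(X_k)\|^2\le\sigma^2$.

The second is used without being listed in [1], in the induction that opens the proof of the theorem there. It is stated explicitly in the later work [6, Assumption 2.1].

**Condition 1 (Bounded estimates in the tube).** There is a constant $G$ such that, almost surely, $\|g_k\|\le G$ whenever $X_k\in\bar U$.

For full or mini-batch gradients of (1), this is no additional assumption. It holds with $G=\max_i\max_{\bar U}\|\nabla f_i\|$ by compactness.

### B. Landing and Stationarity

The penalty step contracts the residual, and the loss step adds only a term of second order.

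**Lemma 1 (Contraction of the residual).** *Let Condition 1 hold. If $X_k\in\bar U$ and $\alpha_kG\le\frac1{36}$, then $X_{k+1}\in\bar U$ and*

$$
\|R_{k+1}\|\le\tfrac23\|R_k\|+2\alpha_k^2\|D_k\|^2. \tag{7}
$$

The objective decreases as in Euclidean gradient descent, up to a multiple of the residual.

**Lemma 2 (Descent at the iterates).** *Let Assumption 1 and the hypotheses of Lemma 1 hold. Then*

$$
\mathbb E_k[f(X_{k+1})]\le f(X_k)-\alpha_k\|\hat\nabla f(X_k)\|^2+(G+L_f)\|R_k\|+L_f\alpha_k^2\,\mathbb E_k\|D_k\|^2. \tag{8}
$$

A large enough multiple of (7) absorbs the residual term in (8). We therefore set
$$
c:=G+L_f+1,\qquad \Phi(X):=f(X)+3c\,\|X^\top X-I\|.
$$

**Theorem 1 (Convergence of iteration (4)).** *Let Assumption 1 and Condition 1 hold, fix $X_1\in\bar U$, and put $c_1:=18c$.*

- *(Deterministic case) If $\sigma=0$ and $\alpha_k\equiv\alpha\in(0,\frac1{2c_1}]$, then*
$$
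\min_{k\le K}\Big[\|\hat\nabla f(X_k)\|^2+\|X_k^\top X_k-I\|^2\Big]=\mathcal O\Big(\frac1K\Big).
$$
- *(Stochastic case) If $\alpha_k=\alpha_0/\sqrt k$ with $\alpha_0\in(0,\frac1{2c_1}]$, then*
$$
\min_{k\le K}\mathbb E\Big[\|\hat\nabla f(X_k)\|^2+\|X_k^\top X_k-I\|^2\Big]=\mathcal O\Big(\frac{\log K}{\sqrt K}\Big).
$$
*Moreover, almost surely, for every $K\ge1$,*
$$
\|X_K^\top X_K-I\|^2\le\frac4{(K+3)^2}.
$$

Lemmas 1 and 2 and Theorem 1 are proved in Appendix A.

**Remark 1.** The first two bounds are those of [1, Theorem 1]. The third implies the remaining claim there, $\min_{k\le K}\|X_k^\top X_k-I\|^2=\mathcal O(\log K/K)$, both almost surely and in expectation.

**Remark 2.** The feasibility recursion in [1, Lemma 4] has the first-order error $\frac52\alpha_k\|g_k\|$. It therefore gives a usable bound only on the sum of the *squared* distances to the manifold, and the descent estimate must avoid every term linear in the distance. This is achieved there by evaluating $f$ at projected iterates, which brings in the geometry of the projection. The error in (7) is of second order, so the linear term in (8) is harmless and $f$ can be evaluated at $X_k$ itself.

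### C. Unbounded Noise

The next two results are not used in the proof of Theorem 1. The first shows that Condition 1 cannot be deleted from it.

**Proposition 1 (Failure under Gaussian noise).** *For every $\sigma>0$ there is an instance satisfying Assumption 1, with $X_1\in\bar U$, that has the following property. For every $\alpha_0>0$, iteration (4) with $\alpha_k=\alpha_0/\sqrt k$ satisfies $\inf_k\|R_k\|\ge\frac{17}{64}$ with positive probability. In particular, $\min_{k\le K}\mathbb E\|R_k\|^2$ does not tend to zero.*

The second shows that leaving the tube is the only obstruction.

**Proposition 2 (Bounded variance alone).** *Let Assumption 1 hold, and define $c$ and $\Phi$ with $G:=\sigma+\max_{\bar U}\|\nabla f\|$. Let $X_1\in\bar U$, $0<\alpha_k\le\frac1{36c}$, and $\tau:=\inf\{k:X_k\notin\bar U\}$. Then*
$$
\mathbb E\sum_{k\le K,\ k<\tau}\Big(\frac{\alpha_k}2\|\hat\nabla f(X_k)\|^2+\|R_k\|\Big)\le\Phi(X_1)-f_{\min}+\frac{G^2}{2L_f}+63c\sigma^2\sum_{k\le K}\alpha_k^2 .
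$$

Hence all three rates of [1] also hold in expectation if Condition 1 is replaced by the assumption that the iterates stay in $\bar U$. An assumption of this type is made in [8]. Both propositions are proved in Appendix B.

## IV. Conclusion

The convergence theorem of [1] follows from expanding $X_{k+1}^\top X_{k+1}$, applying the Euclidean descent inequality, and adding the two estimates. Measuring infeasibility by the unsquared residual removes the need for projections and gives a last-iterate feasibility bound. It would be interesting to know whether the decentralized analysis in [6] can be shortened in the same way.

## References

[1] Y. Zhang, J. Hu, Z. Lai, L. Lin, and Z. Wen, "Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning," arXiv:2607.25299, 2026.

[2] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

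[3] B. Gao, X. Liu, and Y.-X. Yuan, "Parallelizable algorithms for optimization problems with orthogonality constraints," *SIAM J. Sci. Comput.*, vol. 41, no. 3, pp. A1949–A1983, 2019.

[4] P. Ablin and G. Peyré, "Fast and accurate optimization on the orthogonal manifold without retraction," in *Proc. AISTATS*, 2022, pp. 5636–5657.

[5] P. Ablin, S. Vary, B. Gao, and P.-A. Absil, "Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints," arXiv:2303.16510, 2023.

[6] S. Li and J. Hu, "PLADOS: A parameter-free landing algorithm for decentralized optimization on the Stiefel manifold," arXiv:2610.07750, 2026.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[8] S. Schechtman, D. Tiapkin, M. Muehlebach, and É. Moulines, "Orthogonal directions constrained gradient method: From non-linear equality constraints to Stiefel manifold," arXiv:2303.09261, 2023.

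[9] M. J. O'Neill, "A two stepsize SQP method for nonlinear equality constrained stochastic optimization," arXiv:2408.16656, 2024.

[10] Z. Cui, T. Hu, B. Gao, and R. Gu, "Retraction-free nonsmooth optimization on the Stiefel manifold: Subgradient and proximal landing methods," arXiv:2610.30617, 2026.

[11] Y. Zeng, Q. Deng, D. Ge, and Y. Ye, "Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold," arXiv:2610.41406, 2026.

[12] Y. Su and W. Huang, "An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton-Schulz iteration," arXiv:2608.22774, 2026.

## Appendix A: Proofs for the Convergence Theorem

### A. Proof of Lemma 1

Let $S={\rm sym}(X_k^\top g_k)$, so that $\|S\|\le\frac98\|g_k\|$. By (4), (6), and $X_k^\top X_k=I+R_k$,
$$
\begin{aligned}
R_{k+1}&=R_k+2\,{\rm sym}(X_k^\top\Delta_k)+\Delta_k^\top\Delta_k\\
&=\tfrac13R_k-\tfrac23R_k^2+2\alpha_k\,{\rm sym}(R_kS)+\Delta_k^\top\Delta_k .
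\end{aligned}
$$
Taking norms and using (5), we get

$$
\|R_{k+1}\|\le\Big(\tfrac13+\|R_k\|+\tfrac94\alpha_k\|g_k\|\Big)\|R_k\|+2\alpha_k^2\|D_k\|^2. \tag{A.1}
$$

By (2), the factor in parentheses is at most $\frac13+\frac{17}{64}+\frac1{16}<\frac23$. This proves (7).

Since $\alpha_k\|D_k\|\le3\alpha_kG\le\frac1{12}$, it follows that $\|R_{k+1}\|\le\frac23\cdot\frac{17}{64}+\frac1{72}<\frac{15}{64}$. Hence $X_{k+1}\in\bar U$ by (3). ∎

### B. Proof of Lemma 2

By Lemma 1, the segment from $X_k$ to $X_{k+1}$ lies in the convex hull of $\bar U$. Integrating $\nabla f$ along it gives the usual descent inequality

$$
f(X_{k+1})\le f(X_k)+\langle\nabla f(X_k),\Delta_k\rangle+\tfrac{L_f}2\|\Delta_k\|^2. \tag{A.2}
$$

By (5) and $\|R_k\|\le1$, the last term is at most $L_f\alpha_k^2\|D_k\|^2+L_f\|R_k\|$.

For the linear term, write $\nabla f(X_k)=H+X_kS$, where $H=\hat\nabla f(X_k)$ and now $S={\rm sym}(X_k^\top\nabla f(X_k))$. Linearity of $\mathcal P_{X_k}$ gives $\mathbb E_k[D_k]=H$. Since $S$ is symmetric, (6) gives $\langle X_kS,H\rangle=-\langle S,R_kS\rangle$. Therefore
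$$
\begin{aligned}
\mathbb E_k\langle\nabla f(X_k),\Delta_k\rangle
&=-\alpha_k\|H\|^2+\alpha_k\langle S,R_kS\rangle-\tfrac13\langle S,R_k\rangle\\
&\le-\alpha_k\|H\|^2+\big(\alpha_k\|S\|+\tfrac13\big)\|S\|\,\|R_k\| .
\end{aligned}
$$
Since $\|\nabla f(X_k)\|=\|\mathbb E_k[g_k]\|\le G$, we have $\|S\|\le\frac98G$. The coefficient of $\|R_k\|$ is thus at most $(\frac1{32}+\frac13)\frac98G\le G$. Applying $\mathbb E_k$ to (A.2) now gives (8). ∎

### C. Proof of Theorem 1

In both cases $\alpha_k\le\frac1{36c}$, so Lemma 1 keeps every iterate in $\bar U$ by induction. By unbiasedness and (5),
$$\mathbb E_k\|D_k\|^2=\|\hat\nabla f(X_k)\|^2+\mathbb E_k\|\mathcal P_{X_k}(g_k-\nabla f(X_k))\|^2\le\|\hat\nabla f(X_k)\|^2+9\sigma^2 .$$
Add $3c$ times the conditional expectation of (7) to (8). Since $G+L_f=c-1$, $L_f+6c\le7c$, and $7c\alpha_k\le\frac12$, we obtain

$$
\begin{aligned}
\mathbb E_k[\Phi(X_{k+1})]&\le\Phi(X_k)-\alpha_k\|\hat\nabla f(X_k)\|^2-\|R_k\|+7c\alpha_k^2\,\mathbb E_k\|D_k\|^2\\
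&\le\Phi(X_k)-\tfrac{\alpha_k}2\|\hat\nabla f(X_k)\|^2-\|R_k\|+63c\sigma^2\alpha_k^2 .
\end{aligned} \tag{A.3}
$$

Take total expectations and sum over $k\le K$. Since $\Phi\ge f_{\min}$ on $\bar U$ and $\|R_k\|\ge\frac{\alpha_k}2\|R_k\|^2$,
$$
\min_{k\le K}\mathbb E\Big[\|\hat\nabla f(X_k)\|^2+\|R_k\|^2\Big]\le\frac{2(\Phi(X_1)-f_{\min})+126c\sigma^2\sum_{k\le K}\alpha_k^2}{\sum_{k\le K}\alpha_k}.
$$
For $\sigma=0$ and $\alpha_k\equiv\alpha$, the right side is $\mathcal O(1/K)$. For $\alpha_k=\alpha_0/\sqrt k$, it is $\mathcal O(\log K/\sqrt K)$, because $\sum_{k\le K}\alpha_k\ge\alpha_0\sqrt K$ and $\sum_{k\le K}\alpha_k^2\le\alpha_0^2(1+\log K)$.

In the latter case we also have $\alpha_k\|D_k\|\le\frac1{12\sqrt k}$ almost surely. The bound $\|R_k\|\le\frac2{k+3}$ holds for $k=1$ by (2). If it holds for $k$, then (7) and $k+3\le4k$ give
$$
\|R_{k+1}\|\le\frac4{3(k+3)}+\frac1{72k}\le\frac{25}{18(k+3)}\le\frac2{k+4}.
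$$
This proves the last claim by induction. ∎

## Appendix B: Proofs for Unbounded Noise

### A. Proof of Proposition 1

Take $d=r=N=1$, $f=0$, and $X_1=\frac98$, and let the $g_k$ be independent $\mathcal N(0,\sigma^2)$ variables. Assumption 1 holds, $|R_1|=\frac{17}{64}$, and (4) reads
$$
X_{k+1}=X_k-(X_k^2-1)\big(\tfrac13X_k-\alpha_kg_k\big).
$$
The event $\{|X_2|\ge4\}$ depends only on $g_1$. It has positive probability because $X_2$ is a nondegenerate Gaussian variable. For $k\ge2$, each event $\{\alpha_k|g_k|\le\frac13\}$ has positive probability, and fails with probability at most $2e^{-k/(18\alpha_0^2\sigma^2)}$, which is summable. All these events are independent, so their intersection has positive probability.

On this intersection, $|X_k|\ge4$ implies $|X_{k+1}|\ge X_k^2-1-|X_k|\ge4$. Hence $|R_k|\ge15$ for all $k\ge2$. ∎

### B. Proof of Proposition 2

Work on the event $\{k<\tau\}$, which is determined before $g_k$ is drawn. Inequality (A.1) holds for every value of $g_k$, and $\mathbb E_k\|g_k\|\le G$. Hence (7) holds in conditional expectation.

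Let $q_k$ denote the right side of (A.2). The proof of Lemma 2 bounds $\mathbb E_k[q_k]$ by the right side of (8), and for this it needs only $\|\nabla f(X_k)\|\le G$ in place of Condition 1. Consequently (A.3) holds with $q_k+3c\|R_{k+1}\|$ in place of $\Phi(X_{k+1})$.

Completing the square shows that $q_k\ge m:=f_{\min}-G^2/(2L_f)$. If $X_{k+1}\in\bar U$, then also $q_k\ge f(X_{k+1})$ by (A.2). The nonnegative variables $W_k:=(\Phi(X_k)-m)\mathbf 1_{\{k<\tau\}}$ therefore satisfy
$$W_{k+1}\le\big(q_k+3c\|R_{k+1}\|-m\big)\mathbf 1_{\{k<\tau\}}.$$
It follows that
$$
\mathbb E_k[W_{k+1}]\le W_k-\Big(\frac{\alpha_k}2\|\hat\nabla f(X_k)\|^2+\|R_k\|\Big)\mathbf 1_{\{k<\tau\}}+63c\sigma^2\alpha_k^2 .
$$
Taking expectations and summing over $k\le K$ gives the stated bound. ∎
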